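# When to Stop Exploring: Look-Ahead Variance Learning in Gaussian Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian policy must eventually give up its noise, but not before its mean has finished learning. Papini, Battistello and Restelli proposed to make this decision by differentiating the performance expected after the next update. We ask whether such a look-ahead stops exploring at the right time. The answer depends on one exponent: the mean takes steps of length proportional to $\sigma^\zeta$, where $\sigma$ is the standard deviation. On smooth problems with costly noise and a Polyak–Łojasiewicz inequality, convergence to the best deterministic policy is guaranteed exactly for $1\le\zeta<2$, and at a geometric rate exactly for $\zeta=1$. The original choice, $\zeta=2$, can freeze at a suboptimal policy whatever the step sizes and the look-ahead horizon. The rule with $\zeta=1$ can meet any positive limit on per-update loss in every bounded problem, whereas updates certified as lossless by the usual bound cannot converge faster than $1/t$. For estimated gradients, a horizon that grows with experience gives monotonic improvement and last-iterate error $\epsilon$ after $\widetilde O(\epsilon^{-4})$ episodes under weak gradient domination. The best previous bound we know for reaching a deterministic optimum in this setting is $\widetilde O(\epsilon^{-5})$.

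## 1 Introduction

Policy gradient (PG) methods for continuous control usually train a Gaussian policy and deploy its mean. The noise lowers performance during learning, but it also sets the pace of learning. When the standard deviation $\sigma$ is small, gradients are hard to estimate and only short updates are known to be safe [13]. A learner that follows the gradient with respect to $\sigma$ sees the cost and ignores the benefit. Papini, Battistello and Restelli [12] addressed this with Meta-Exploring Policy Gradient (MEPG), which adjusts $\sigma$ to improve the performance predicted after the next mean update. They also gave a safe variant, SEPG. They proved guarantees for single updates, but did not study where the iterates go.

Convergence to deterministic policies has since been analyzed for prescribed noise levels. For smooth problems with weak gradient domination, Montenegro et al. obtain $\widetilde O(\epsilon^{-5})$ episodes, either with a constant $\sigma$ tuned to the accuracy [8] or with a decreasing schedule [9]. The result of [9] for a learned variance concerns the best stochastic policy and needs stronger assumptions. None of these results bounds the loss of individual updates.

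Several of our ingredients have precedents. Steps proportional to $\sigma$ arise from trust regions [14] and are standard in evolution strategies, where step-size control yields linear convergence [6, 10]. The plain natural gradient of expected fitness is instead sublinear [2]. Those analyses perturb the parameters of a noiseless objective. Best-of-$M$ objectives are another way to make a large gradient raise the variance [11]. The tendency of short meta-learning horizons to shrink step sizes was identified in [16].

We determine when the look-ahead of [12] works, and obtain from it safe algorithms that need no noise schedule. Section 2 gives the background and assumptions. Section 3 classifies the step-length exponents. Section 4 shows that permission to lose a little gives an exponential speed-up, even when nothing is lost. Section 5 treats estimated gradients, and Section 6 verifies the assumptions on standard problems. All proofs are in Appendix A.

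## 2 Preliminaries

### 2.1 Gaussian Policies

Consider a Markov decision process (MDP) with transition density $\mathcal P$, reward $\mathcal R$ and discount factor $\gamma<1$. Actions are drawn from $\mathcal N(\upsilon^T\phi(s),\sigma^2)$, where $\sigma=e^\omega$. The expected discounted return is $J(\theta)$, with $\theta=(\upsilon,\omega)\in\mathbb R^{m+1}$. We call the MDP *bounded* if $|\mathcal R|\le R_{\max}$ and $\|\phi\|\le\varphi$. Define

$$g=\|\nabla_\upsilon J\|,\qquad x=\sigma g,\qquad P=-\partial_\omega J,$$

$$\mathcal H=\max\left\{\sigma^2\|\nabla^2_\upsilon J\|,\ \sigma\|\nabla_\upsilon P\|,\ |\partial_\omega P|\right\}.$$

We call $P$ the *price of noise*. The quantity $\mathcal H$ measures curvature when the mean is expressed in standard deviations. We write an update as $\theta'=(\upsilon+\sigma u,\ \omega+w)$. Its *length* and its *predicted gain* are

$$h=\|u\|+|w|,\qquad \Pi=\sigma\langle\nabla_\upsilon J,u\rangle-Pw.$$

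Subscripts $t$ and primes denote evaluation at $\theta_t$ and $\theta'$.

### 2.2 Safe Updates

In a bounded MDP, an update of the mean alone gains at least $\Pi-Fh^2/2$, and an update of the variance alone gains at least $\Pi-Gh^2/2$. The constants $F$ and $G$ depend only on $R_{\max},\varphi,\gamma$ [12, 13]. If a loss of $B\ge0$ is allowed, the longest certified gradient step moves the mean by

$$\frac{\sigma}{F}\left(x+\sqrt{x^2+2FB}\right).\tag{1}$$

For $B=0$ this equals $2\sigma^2g/F$, which motivates the factor $\sigma^2$ in MEPG. For $B>0$ it is at least $\sigma\sqrt{2B/F}$.

### 2.3 The Price of Noise

Our main assumption is that noise is costly and that its price bounds the curvature. Let $\mathcal U=\{\theta:J(\theta)\ge J(\theta_0)\}$ and $J^*=\sup J$.

**Assumption 2.1.** *$J^*$ is finite, and there are $K,L\ge1$, $\bar\sigma<\infty$ and $p\in(1,2]$ with the following properties. On $\mathcal U$, we have $\sigma\le\bar\sigma$ and $P\le L\sigma^p$. At every point reachable from $\mathcal U$ by an update of length at most $1/(2K)$, $J$ is twice continuously differentiable, $P>0$, and $\mathcal H\le KP$.*

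Smooth problems have $p=2$. Lowering $\sigma$ from a point of $\mathcal U$ increases $J$. Thus the noiseless performance $J_D(\upsilon)=\lim_{\sigma\to0}J$ is at least $J(\theta)$, and every bound on $J^*-J$ also holds for the deployed mean. For global rates we add gradient domination.

**Assumption 2.2.** *There are $\nu\in[1,2]$, $\kappa>0$ and $\beta\ge0$ such that, on $\mathcal U$,*

$$\Delta:=J^*-\beta-J\le\kappa g^\nu+KP.$$

The case $\nu=1$ is weak gradient domination [8, 17], and $\nu=2$ is a Polyak–Łojasiewicz (PL) inequality. Both assumptions remain true if $K$ is increased.

As with generalized self-concordance [1], a relative bound on curvature gives a local model.

**Lemma 2.3.** *Under Assumption 2.1, an update from $\theta\in\mathcal U$ with $h\le1/(2K)$ satisfies*

$$|J'-J-\Pi|\le KPh^2,\qquad \sigma\,|g'-g|\le3KPh.$$

## 3 Far-Sighted Exploration

In this section gradients are exact. Suppose the mean moves a distance $\alpha\sigma^\zeta$ along $\mathbf e=\nabla_\upsilon J/g$, where $\mathbf e$ is any unit vector if $g=0$. To first order, the performance after $k$ such steps is $\mathcal L=J+k\alpha\sigma^\zeta g$. Differentiating in $\omega$ gives the meta-gradient

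$$M=-P+k\alpha\sigma^\zeta\big(\zeta g-\langle\mathbf e,\nabla_\upsilon P\rangle\big).\tag{2}$$

> **Algorithm 1: MEPG($\zeta$)**
>
> Input: $\theta_0$, step sizes $\alpha,\eta>0$, horizon $k$. For $t=0,1,\dots$:
> 1. Set $\upsilon_{t+1}=\upsilon_t+\alpha\sigma_t^\zeta\mathbf e_t$.
> 2. Set $\omega_{t+1}=\omega_t+\eta$ if $M_t>0$, and $\omega_{t+1}=\omega_t-\eta$ otherwise.

The algorithm of [12] is the case $\zeta=2$, $k=1$. We first show that it can stop exploring too early, and that no fixed horizon prevents this.

**Theorem 3.1.** *Let $\zeta\ge2$ and $d=\alpha\sigma_0^\zeta/(1-e^{-\zeta\eta})$. Suppose that $P\ge c\sigma^2$ with $c>0$, $\sigma\|\nabla_\upsilon P\|\le KP$ and $g\le\bar g$ whenever $\|\upsilon-\upsilon_0\|\le d$ and $\sigma\le\sigma_0$. If*

$$k\alpha\left(K\sigma_0^{\zeta-1}+\zeta\bar g\,\sigma_0^{\zeta-2}/c\right)<1,\tag{3}$$

*then $\sigma_t=\sigma_0e^{-\eta t}$ and $\|\upsilon_t-\upsilon_0\|\le d$ for all $t$.*

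*In particular, on each linear-quadratic problem of Section 6 and for all $\alpha,\eta,k$, the algorithm converges to a suboptimal deterministic policy from a nonempty open set of initial parameters.*

For $\zeta=2$, the price of noise and its predicted benefit both scale as $\sigma^2$. Reducing the noise therefore never makes it worth buying again. A smaller exponent changes this.

**Theorem 3.2.** *Let Assumption 2.1 hold, with $k=1$, $1\le\zeta<p$ and $\alpha\bar\sigma^{\zeta-1}\le\eta\le1/(8K)$. Put $t_0=1+\lfloor\eta^{-1}\log(\bar\sigma/\sigma_0)\rfloor$. Then:*

*(i) Every update improves performance:*

$$J_{t+1}-J_t\ge\tfrac13\big(\alpha\sigma_t^\zeta g_t+\eta P_t\big).$$

*(ii) Both $g_t$ and $P_t$ tend to zero, and for all $t\ge t_0$,*

$$g_t\le D\,\sigma_t^{\,p-\zeta},\qquad D=\frac{2L}{\alpha(p-\zeta)}.\tag{4}$$

*(iii) Suppose also that Assumption 2.2 holds and $\Delta_0>0$. If $\zeta=1$ and $p=\nu=2$, then for $t\ge t_0$,*

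$$\Delta_t\le\Delta_0\left(1-\min\left\{\frac{\eta}{6K},\frac{\alpha^2}{12L\kappa}\right\}\right)^{t-t_0}.$$

*In all other cases, $\tau:=p/(\nu(p-\zeta))$ exceeds $1$ and $\max\{\Delta_t,0\}=O(t^{-1/(\tau-1)})$.*

Inequality (4) says that the noise cannot vanish before the gradient does. An initial variance that is far too small costs only a logarithmic delay. For $\zeta=1$, the condition on the step sizes involves none of $p,L,\nu,\kappa,\bar\sigma$. The look-ahead is needed: with $k=0$ and $P>0$, the variance always decreases and the mean travels at most $d$.

One example settles the remaining exponents.

**Theorem 3.3.** *Let $k=1$ and $J=-(\upsilon^2+\sigma^2)/2$, which is the one-step problem with reward $-a^2/2$. For all $\alpha,\eta>0$:*

*(i) If $0<\zeta<1$, then $\inf_t\sigma_t>0$ from every initial parameter.*

*(ii) If $1<\zeta<2$, then $J^*-J_t=\Omega(t^{-(2-\zeta)/(\zeta-1)})$ from a nonempty open set of initial parameters.*

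For $p=\nu=2$, $\beta=0$ and small step sizes, the classification is therefore complete.

| Exponent | Worst-case behavior |
|---|---|
| $0<\zeta<1$ | Exploration never stops |
| $\zeta=1$ | Geometric convergence |
| $1<\zeta<2$ | Error $\Theta(t^{-(2-\zeta)/(\zeta-1)})$ |
| $\zeta\ge2$ | Convergence to a suboptimal deterministic policy |

## 4 Safety and Speed

By (1), the best exponent is also the scaling of the longest safe step when some loss is allowed. The following guarantee needs neither assumption of Section 2.3, and it covers simultaneous updates of mean and variance.

**Theorem 4.1.** *In a bounded MDP, let $\bar F=4R_{\max}\max\{1,\varphi\}^2/(1-\gamma)^2$. Every update satisfies $J'-J\ge\Pi-\bar Fh^2/2$. If $k=1$ and $\alpha\le\eta\le1$, no update of MEPG(1) loses more than $3\bar F\eta^2$.*

Given a small allowance $B>0$, take $\alpha=\eta=\sqrt{B/(3\bar F)}$. The algorithm respects the allowance in every bounded MDP. If our assumptions hold with $p=\nu=2$, it loses nothing and reaches $\Delta_t\le\epsilon$ in $O(B^{-1}\log(1/\epsilon))$ updates. Setting the allowance to zero destroys this rate, whatever directions are followed.

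**Theorem 4.2.** *Let Assumption 2.1 hold and fix $f>0$. Every sequence of updates with $J_{t+1}\ge J_t$ and $\Pi_t\ge fh_t^2/2$ satisfies*

$$\liminf_{t\to\infty}\ t\,(J^*-J_t)>0.$$

This covers exact-gradient SEPG under the monotonic improvement constraint, with $f=\min\{F,G\}$. Section 6 gives a bounded problem on which both results apply.

An allowance alone does not repair SEPG. Line 8 of Algorithm 2 in [12] weights the look-ahead by the safe step size, rather than by the distance moved. On the problem of Theorem 3.3, with exact nonzero gradients, that meta-gradient is at least $-\sigma^2+2\sigma\sqrt{2B/F}$ by (1). It is positive for all small $\sigma$, so the variance cannot tend to zero.

## 5 Estimated Gradients

We now learn from sampled episodes. We measure the estimation error on $\sigma\nabla_\upsilon J$, since the error on $\nabla_\upsilon J$ can diverge as $\sigma\to0$.

**Assumption 5.1.** *There is a constant $V$ such that, for all $\theta$ and all $\xi,\delta\in(0,1]$, at most $V\xi^{-2}\log(2/\delta)$ episodes of policy $\theta$ yield estimates satisfying $\|\hat v-\sigma\nabla_\upsilon J\|\le\xi$ and $|\hat P-P|\le\xi$ with probability at least $1-\delta$.*

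This holds in every bounded MDP (Appendix A.3). Noise now has a second benefit, because it makes the gradient cheaper to estimate. To account for it, we let the horizon grow. In each epoch, the learner aims for an improvement proportional to $b$ per update. If the mean update provides enough, part of its gain is spent on more noise. Otherwise, the improvement is obtained by reducing the noise. As in [13], batch sizes are chosen from the data.

> **Algorithm 2: Growing-horizon MEPG**
>
> Input: $\theta_0$, $K$, step size $\rho\le1/(8K)$, confidence $\delta$. The $i$-th estimation call of the run uses fresh episodes and confidence parameter $\delta/(2i^2)$.
>
> For $j=1,2,\dots$, set $b=2^{-j}$ and $S=0$. While $S<8Kj$:
> 1. For $\xi=1,\frac12,\frac14,\dots$, obtain $\hat v,\hat P$ at accuracy $\xi$ and set $W=\max\{\hat P,b\}$. Stop when $\xi\le\frac14\sqrt{bW}$.
> 2. Set $r=\rho\sqrt{b/W}$, $q=\rho b/W$ and $S\leftarrow S+q$.
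> 3. If $\|\hat v\|\ge3\sqrt{bW}$, set $(\upsilon,\omega)\leftarrow(\upsilon+r\sigma\hat v/\|\hat v\|,\ \omega+q)$.
> 4. Otherwise, if $\hat P\ge b$, set $\omega\leftarrow\omega-q$.

The test in step 3 reads $-W+kr\|\hat v\|\ge0$ with $k=1/(3q)$. It is thus an estimate of (2) for $\zeta=1$, with the mixed derivative omitted and the price floored at $b$. These $k$ updates would take on the order of $b^{-2}$ episodes. Up to logarithms, the learner looks as far ahead as it has already run.

**Theorem 5.2.** *Under Assumption 5.1, the following hold with probability at least $1-\delta$.*

*(i) In a bounded MDP, no update loses more than $2\bar F\rho^2$.*

*(ii) Under Assumption 2.1, no update decreases $J$.*

*(iii) Suppose also that $p=2$ and Assumption 2.2 holds. For all $\epsilon\in(0,1)$ simultaneously, every policy executed after the first $\widetilde O(\epsilon^{-4/\nu})$ episodes satisfies $J\ge J^*-\beta-\epsilon$.*

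*The notation hides logarithms and a polynomial in $K,L,V,\kappa,\bar\sigma,1/\sigma_0,1/\rho$ and $J^*-J_0$.*

The algorithm is not given $\epsilon,\nu,\kappa$ or $\beta$. For $\nu=2$ its rate is $\widetilde O(\epsilon^{-2})$, the minimax order for smooth, strongly concave optimization from noisy evaluations [15]. For $\nu=1$ it is $\widetilde O(\epsilon^{-4})$. The improvement over $\widetilde O(\epsilon^{-5})$ is possible because noise of size $\sqrt\epsilon$ costs only $O(\epsilon)$ in a smooth problem. A user who knew the target accuracy could fix such a level in advance. Algorithm 2 needs no such knowledge and improves monotonically throughout.

## 6 Examples

We write $\mathcal R(s,a)$ for the reward and take $\phi\equiv1$ in one-step problems.

**Proposition 6.1.**

*(a) Linear-quadratic control. Let $s'=\mathbf As+\mathbf ba$ plus independent centered Gaussian noise, $\phi(s)=s$, $\gamma\in(0,1)$, and $\mathcal R=-s^T\mathbf Qs-Ra^2$ with $\mathbf Q\succ0$ and $R>0$. Suppose the initial state has a positive definite second moment and $J(\theta_0)$ is finite. Then Assumptions 2.1 and 2.2 hold with $p=\nu=2$ and $\beta=0$.*

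*(b) A bounded problem. The same holds for the one-step reward $e^{-a^2/2}$ if $J(\theta_0)>e^{-1/2}$.*

*(c) Smooth MDPs. In a bounded MDP, let $\mathcal R(s,\cdot)$ and $\log\mathcal P(s'|s,\cdot)$ have continuous, uniformly bounded first and second derivatives. Then the Hessian of $J$ in $(\upsilon,\sigma)$ is bounded by some $\ell\ge1$. The objective $\widetilde J=J-\ell\sigma^2$ satisfies Assumption 2.1 with $p=2$, $K=6$ and $L=3\ell$. Moreover, $\widetilde J\le\min\{J,J_D\}$ and $\sup\widetilde J=\sup J_D$. It satisfies Assumption 2.2 if, for all $\theta$,*

$$\sup_{\upsilon'}J(\upsilon',\omega)-J(\upsilon,\omega)\le\kappa g^\nu+\beta.\tag{5}$$

Part (c) is the smooth setting of [8]. For $\nu=1$, condition (5) is their weak gradient domination of the stochastic objective, with constants independent of $\sigma$. Here noise need not be costly. Running Algorithm 2 on $\widetilde J$ brings both the executed policy and its mean within $\beta+\epsilon$ of the best deterministic performance in $\widetilde O(\epsilon^{-4})$ episodes. The quantity that increases monotonically is then the lower bound $\widetilde J$.

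## 7 Conclusions

The look-ahead of [12] stops exploring at the right time once the mean step is made proportional to the standard deviation. That scaling is the one permitted by a positive loss allowance, and it is the only exponent that guarantees geometric convergence. With sampled gradients, a growing horizon replaces the noise schedule.

Our convergence results require an upper bound on $K$, or on $\ell$ in Proposition 6.1(c). We do not claim that $\epsilon^{-4/\nu}$ is optimal for $\nu<2$, where variance reduction [4] may help. The $\epsilon^{-4}$ bound also does not cover weak gradient domination assumed only for $J_D$, a case treated in [8]. We have not evaluated the algorithms experimentally.

## A Proofs

We call an update *up* if it increases $\omega$ and *down* if it decreases $\omega$.

### A.1 Exact Gradients

**Proof of Lemma 2.3.** Join $\theta$ to $\theta'$ by moving first the mean and then $\omega$. Parametrize this path by update length $z\in[0,h]$, and let $\bar H$ be the maximum of $\mathcal H$ along it.

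On the first leg, the Taylor remainder is at most $\bar H\|u\|^2/2$. Since $|dP/dz|\le\bar H$ on both legs, replacing $P$ by its initial value on the second leg causes an error of at most $\int_{\|u\|}^h\bar Hz\,dz$. Integrating the derivative of $\nabla_\upsilon J$ along the same path, we obtain

$$|J'-J-\Pi|\le\tfrac12\bar Hh^2,\qquad \sigma\|\nabla_\upsilon J'-\nabla_\upsilon J\|\le\bar H\big(\|u\|+e^{|w|}|w|\big).\tag{6}$$

Under Assumption 2.1, $|d\log P/dz|\le K$ along the path. Hence $\bar H\le e^{1/2}KP(\theta)$. Both claims follow from (6) and $|w|\le1/2$. ∎

**Proof of Theorem 3.1.** In the stated region, (2) and (3) give

$$\frac MP\le-1+k\alpha\left(\zeta\bar g\,\sigma^{\zeta-2}/c+K\sigma^{\zeta-1}\right)<0.$$

So every update made from this region is down. A sequence of down updates starting at $\theta_0$ moves the mean by at most $\sum_t\alpha\sigma_0^\zeta e^{-\zeta\eta t}=d$. By induction the iterates stay in the region, and the mean converges.

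In the linear-quadratic case, formula (10) below gives constants $c,K$ valid for all $\sigma\le1$ on a compact neighborhood of the unique optimal gain $\upsilon^*$. As $(\upsilon_0,\sigma_0)\to(\upsilon^*,0)$, we have $d\to0$ and can take $\bar g\to0$. Thus (3) holds near that point. The additional open condition $d<\|\upsilon_0-\upsilon^*\|$ makes the limit suboptimal. ∎

**Proof of Theorem 3.2.** (i) Suppose $\theta\in\mathcal U$, and put $r=\alpha\sigma^{\zeta-1}\le\eta$. Then $h\le2\eta$, so the remainder in Lemma 2.3 is at most $4K\eta^2P\le\eta P/2$. Also,

$$|M-(\zeta rx-P)|\le KrP\le P/8.\tag{7}$$

A down update gains at least $rx+\eta P/2$. In an up update, (7) gives $\frac78P<\zeta rx\le2rx$, and hence $\eta P\le\frac27rx$. Its gain is at least

$$rx-\tfrac32\eta P\ge\tfrac47rx\ge\tfrac13(rx+\eta P).$$

Since $rx=\alpha\sigma^\zeta g$, this proves (i) and shows inductively that all iterates lie in $\mathcal U$.

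(ii) By Lemma 2.3 and $Kr\le1/8$,

$$g'\le g+6K\eta L\sigma^{p-1}\le g+\frac{3\eta L}{4\alpha}\sigma^{p-\zeta}.\tag{8}$$

In a down update, (7) gives $rx\le\frac98P$, so $g\le\frac{9L}{8\alpha}\sigma^{p-\zeta}$. Using $\eta\le1/8$ and $p-\zeta\le1$, we get

$$g'\le\frac{39}{32}\,e^{1/8}\,\frac L\alpha\,(\sigma')^{p-\zeta}\le D(\sigma')^{p-\zeta}.$$

Thus (4) holds after every down update. An up update preserves it, because (8) then gives

$$g'\le D\sigma^{p-\zeta}\big(1+\tfrac38(p-\zeta)\eta\big)\le D(\sigma')^{p-\zeta}.$$

One of the first $t_0$ updates is down, since otherwise $\sigma_{t_0}>\bar\sigma$. This proves (4). Substituting it into (i) yields, for $t\ge t_0$,

$$J_{t+1}-J_t\ge\tfrac13\left(\alpha D^{-\zeta/(p-\zeta)}g_t^{\,p/(p-\zeta)}+\eta P_t\right).\tag{9}$$

The gains are summable, so $g_t\to0$ and $P_t\to0$.

(iii) If $\Delta_t>0$, Assumption 2.2 gives $P_t\ge\Delta_t/(2K)$ or $g_t^\nu\ge\Delta_t/(2\kappa)$. By (9),

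$$\Delta_{t+1}\le\Delta_t-\min\left\{\frac{\eta\Delta_t}{6K},\ c_1\Delta_t^\tau\right\},\qquad c_1=\frac{\alpha D^{-\zeta/(p-\zeta)}}{3(2\kappa)^\tau}.$$

We have $p/(p-\zeta)\ge2\ge\nu$. Hence $\tau\ge1$, with equality exactly when $\zeta=1$ and $p=\nu=2$. In that case $c_1=\alpha^2/(12L\kappa)$, which gives the geometric bound.

Otherwise, $\Delta_t\le\Delta_0$ gives $\Delta_{t+1}\le\Delta_t-c_2\Delta_t^\tau$ for some $c_2>0$. While the errors remain positive, convexity shows that $\Delta_t^{1-\tau}$ increases by at least $(\tau-1)c_2$ per update. ∎

**Proof of Theorem 3.3.** Here $P=\sigma^2$ and $g=|\upsilon|$. An update is up exactly when $\zeta\alpha g>\sigma^{2-\zeta}$.

(i) We have $g_t+g_{t+1}\ge|\upsilon_{t+1}-\upsilon_t|=\alpha\sigma_t^\zeta$. If updates $t$ and $t+1$ are both down, it follows that $\zeta\alpha^2\sigma_t^\zeta\le2\sigma_t^{2-\zeta}$. Equivalently,

$$\sigma_t\ge\sigma_*:=(\zeta\alpha^2/2)^{1/(2-2\zeta)}.$$

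Thus $\sigma_t<\sigma_*$ implies $\sigma_{t+2}\ge\sigma_t$. By induction, $\sigma_t\ge e^{-2\eta}\min\{\sigma_0,\sigma_*\}$ for all $t$.

(ii) Put

$$\lambda=e^{(2-\zeta)\eta},\qquad y=\frac{\sigma^{2-\zeta}}{\zeta\alpha g},\qquad \chi=\frac{2\zeta-2}{2-\zeta},\qquad C=\alpha(\zeta\alpha\lambda^2)^{\zeta/(2-\zeta)}.$$

Consider the nonempty open set where $y<\lambda^2$ and $0<Cg^\chi<1-1/\lambda$. There the mean moves toward zero by at most $Cg^{1+\chi}$, so $g/\lambda\le g'\le g$. An up update has $y<1$ and gives $y'<\lambda^2$. A down update gives $y'\le y$. The set is therefore invariant.

In this set $g'\ge g(1-Cg^\chi)$, so $g^{-\chi}$ increases by at most a constant per update. Hence $J^*-J_t\ge g_t^2/2=\Omega(t^{-2/\chi})$. ∎

### A.2 Safety

**Proof of Theorem 4.1.** We use the orthogonality of score increments, as in [17]. Let $Z_i$ be the standardized action noise and $\mathbf n$ a unit vector. The log-likelihood of the first $n$ actions has derivatives

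$$X=\sum_{i<n}Z_i\,\mathbf n^T\phi(s_i),\qquad Y=\sum_{i<n}(Z_i^2-1)$$

along $\sigma\mathbf n$ and $\omega$, respectively. These are martingale sums, so $\mathbb EX^2\le n\varphi^2$ and $\mathbb EY^2=2n$. The corresponding second derivatives, scaled as in $\mathcal H$, are $-\sum_{i<n}(\mathbf n^T\phi(s_i))^2$, $-2X$ and $-2\sum_{i<n}Z_i^2$.

By the likelihood-ratio formula and Cauchy–Schwarz, the three scaled second derivatives of the expected $n$-th reward are at most $R_{\max}$ times

$$2n\varphi^2,\qquad(\sqrt2\,n+2\sqrt n)\varphi,\qquad4n$$

in absolute value. Summing with weights $\gamma^{n-1}$ gives $\mathcal H\le\bar F$ everywhere. The first claim follows from (6), whose derivation did not use Assumption 2.1.

For MEPG(1), we have $wM\ge0$ and $-P=M-\alpha x+\alpha\sigma\langle\mathbf e,\nabla_\upsilon P\rangle$. Therefore

$$\Pi=\alpha x-wP\ge\alpha x(1-w)-\alpha\eta\bar F\ge-\eta^2\bar F.$$

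Since $h\le2\eta$, the loss is at most $3\bar F\eta^2$. ∎

**Proof of Theorem 4.2.** Let $E=J^*-J$ at a point of $\mathcal U$. Lemma 2.3 with $u=0$ and $w=-1/(2K)$ gives $E\ge P/(4K)>0$. With $u=\mathbf e/(2K)$ and $w=0$, it gives $E\ge x/(2K)-P/(4K)$. Hence $\max\{x,P\}\le4KE$, and every update has $\Pi\le4KEh$. The hypothesis now forces $h_t\le8KE_t/f$.

The sequence $E_t$ is nonincreasing, and the claim is immediate unless $E_t\to0$. In that case $h_t\le1/(2K)$ eventually, and Lemma 2.3 gives

$$E_t-E_{t+1}\le\Pi_t+KP_th_t^2\le6KE_th_t\le\frac{48K^2}{f}E_t^2.$$

So $1/E_t$ eventually increases by at most $96K^2/f$ per update. ∎

### A.3 Estimated Gradients

**Assumption 5.1 in bounded MDPs.** Multiply each discounted reward by the scaled score of the actions up to that reward, and sum. This is an unbiased estimate of $(\sigma\nabla_\upsilon J,\partial_\omega J)$. By the martingale calculation above and Minkowski's inequality, its $L^2$ norm is at most

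$$V_0=R_{\max}\sum_{n\ge1}\gamma^{n-1}\sqrt{n(\varphi^2+2)}.$$

For independent vectors with variance at most $V_0^2$, the geometric median of group means attains error $\xi$ with probability $1-\delta$ from $O((1+V_0^2/\xi^2)\log(2/\delta))$ samples [7]. The penalty in $\widetilde J$ is known and adds no estimation error.

**Proof of Theorem 5.2.** By a union bound, all estimates meet their accuracy with probability at least $1-\delta$. We work on this event. Call one pass through steps 1–4 a *round*. Step 1 terminates because $W\ge b$. At termination $\xi\le\frac14\sqrt{bW}\le W/4$, so

$$P\le\tfrac54W,\qquad\text{and}\qquad P\ge\tfrac34W\ \text{ if }\hat P\ge b.$$

Also $q\le r\le\rho$.

*Safety.* An up update has

$$\Pi\ge r(\|\hat v\|-\xi)-qP\ge\left(\tfrac{11}4-\tfrac54\right)\rho b=\tfrac32\rho b.$$

A down update has $\Pi=qP\ge\frac34\rho b$. Since $h\le2\rho$, Theorem 4.1 gives (i).

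Under Assumption 2.1, the remainder of an up update from $\mathcal U$ is at most $4KPr^2\le5K\rho^2b\le\frac58\rho b$. A down update gains at least $qP(1-Kq)\ge\frac{21}{32}\rho b$. Thus every round that changes $\theta$ gains at least

$$\tfrac12\rho b=\tfrac12qW\ge\tfrac25qP.$$

By induction the iterates stay in $\mathcal U$, which proves (ii).

*A floor on the noise.* Now let $p=2$. Before a down update, $L\sigma^2\ge P\ge\frac34b$. After it, $L\sigma^2\ge\frac34e^{-1/4}b\ge b/2$. Since $b$ never increases, throughout any epoch with $b\le L\sigma_0^2$ we have

$$L\sigma^2\ge b/2,\qquad W\le\max\{b,\tfrac43P\}\le2L\sigma^2.$$

*Progress.* We may assume $\Delta_0>\epsilon$. Let $j$ be the first epoch with

$$2^j\ge\max\left\{22L\Big(\frac{2\kappa}{\epsilon}\Big)^{2/\nu},\ \frac{3K}\epsilon,\ \frac{\Delta_0}\epsilon,\ \frac1{L\sigma_0^2},\ 2L\bar\sigma^2\right\}.$$

Then $2^j=O(\epsilon^{-2/\nu})$. Suppose that $\Delta>\epsilon$ at the end of this epoch, and hence throughout it. We split its rounds into two kinds.

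If $KP<\Delta/2$, Assumption 2.2 gives $g^2\ge(\epsilon/(2\kappa))^{2/\nu}\ge22Lb$. Hence $x^2\ge11bW$, and $\|\hat v\|\ge(\sqrt{11}-\frac14)\sqrt{bW}>3\sqrt{bW}$. Such a round is up.

If $KP\ge\Delta/2$, then $P>\epsilon/(2K)\ge\frac32b$. So $W>b$, which means $\hat P>b$, and the round changes $\theta$. It gains at least $\frac25qP\ge q\Delta/(5K)$. The values of $q$ in rounds of this kind therefore sum to at most $5K\log(\Delta_0/\epsilon)\le5Kj\log2$.

Over the whole epoch, the values of $q$ sum to at least $8Kj$. The net increase of $\omega$ is thus at least

$$8Kj-10Kj\log2>j.$$

But $b/(2L)\le\sigma^2\le\bar\sigma^2$ limits that increase to $\frac12\log(2L\bar\sigma^2/b)\le j\log2$. This contradiction shows that $\Delta\le\epsilon$ at the end of epoch $j$. By (ii), it remains so afterwards.

*Episode count.* Consider the final accuracy $\xi$ in any round. If $\xi<1$, the preceding test failed with a value $W^-\ge W-3\xi\ge W/4$. Hence $2\xi>\frac14\sqrt{bW^-}$, and so $\xi>\frac1{16}\sqrt{bW}$.

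Moreover, $b\le1$ and $W\le\max\{1,\frac43L\bar\sigma^2\}$. Whether or not $\xi=1$, the round therefore uses

$$\widetilde O\big(1/(bW)\big)=\widetilde O\big(q/b^2\big)$$

episodes. The confidence factors are logarithmic: the bound on $W$ gives $q=\Omega(b)$, so epoch $i$ has $O(i2^i)$ rounds, each with $O(i)$ estimation calls.

In epoch $i$, the values of $q$ sum to at most $8Ki+1$. The first $j$ epochs thus use $\widetilde O(4^j)=\widetilde O(\epsilon^{-4/\nu})$ episodes. ∎

### A.4 Examples

**Proof of Proposition 6.1.** (a) Let $\mathbf X_\upsilon\succeq0$ be the discounted cost matrix of gain $\upsilon$. The Bellman equation gives

$$J=J_D(\upsilon)-\sigma^2\psi(\upsilon),\qquad \psi(\upsilon)=\frac{R+\gamma\,\mathbf b^T\mathbf X_\upsilon\mathbf b}{1-\gamma}\ge R.\tag{10}$$

The function $-J_D$ is the cost of an undiscounted, noiseless regulator with matrices $\sqrt\gamma\mathbf A,\sqrt\gamma\mathbf b$ and a positive definite initial second moment. Such a cost and its cost matrix are smooth on the open set of stabilizing gains. The cost has compact sublevel sets and a unique minimizer, and it satisfies $J^*-J_D\le\kappa_0\|\nabla J_D\|^2$ for some $\kappa_0$ [3, 5].

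Consequently, $\sigma$ is bounded on $\mathcal U$. For all large $K$, the gains reachable in Assumption 2.1 lie in one compact set of stabilizing gains. There $P=2\sigma^2\psi=\Theta(\sigma^2)$ and $\mathcal H=O(\sigma^2)$, which gives Assumption 2.1. Finally,

$$J^*-J\le2\kappa_0g^2+2\kappa_0\sigma^4\|\nabla\psi\|^2+P/2,$$

which gives Assumption 2.2 after increasing $K$.

(b) With $z=1+\sigma^2$, direct integration gives

$$J=z^{-1/2}e^{-\upsilon^2/(2z)},\qquad g=\frac{J|\upsilon|}{z},\qquad P=\frac{J\sigma^2}{z}\left(1-\frac{\upsilon^2}{z}\right).$$

On $\mathcal U$, both $\upsilon$ and $\sigma$ are bounded, and $\upsilon^2/z\le-2\log J_0<1$. Hence, for large $K$, we have $P=\Theta(\sigma^2)$, $\mathcal H=O(\sigma^2)$ and $g=\Theta(|\upsilon|)$ at all reachable points. Together with $1-J\le(\upsilon^2+\sigma^2)/2$, this gives both assumptions.

(c) Condition on the action noises and allow $\sigma\in\mathbb R$. For fixed states, $a_i=\upsilon^T\phi(s_i)+\sigma Z_i$ is linear in $(\upsilon,\sigma)$, with gradient norm at most $\varphi+|Z_i|$. The expected reward at time $n$ is the integral of $\mathcal R(s_n,a_n)\prod_{i<n}\mathcal P(s_{i+1}|s_i,a_i)$ over states. Differentiating twice bounds its Hessian by a constant times $\big(\sum_{i\le n}(\varphi+|Z_i|)\big)^2$. Averaging over the noise and summing with weights $\gamma^n$ gives a finite $\ell$.

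By symmetry of the noise, $J$ is even in $\sigma$. Therefore $|\partial_\sigma J|\le\ell\sigma$ and $|J-J_D|\le\ell\sigma^2/2$. This gives $\widetilde J\le\min\{J,J_D\}$ and $\sup\widetilde J=\sup J_D$. The price of noise for $\widetilde J$ is

$$\widetilde P=2\ell\sigma^2-\sigma\partial_\sigma J\in[\ell\sigma^2,\ 3\ell\sigma^2].$$

The three terms of its curvature $\mathcal H$ are at most $\ell\sigma^2$, $\ell\sigma^2$ and $6\ell\sigma^2$. Since $J$ is bounded, $\sigma$ is bounded on superlevel sets of $\widetilde J$. This proves Assumption 2.1. Under (5),

$$\sup J_D-\widetilde J\le\kappa g^\nu+\beta+\tfrac32\ell\sigma^2\le\kappa g^\nu+\beta+6\widetilde P,$$

which is Assumption 2.2. ∎
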